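# How Many Gradient Steps Is a Preheating Rank Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

High-Rank Preheating (HRP) initializes a rank-$r$ LoRA adapter from a short run at a larger rank $k$. In the matrix factorization model, we determine what this extra rank is worth in gradient steps at rank $r$. On every target whose rank falls short of the output width by at least $2k+5$, $O(\sqrt k)$ alternating steps give an expected loss no larger than that of HRP. The comparison loses no constant factor in the loss, needs no spectral gap, and does not depend on the dimension. Storing the iterates reduces the number of steps to $k^{1/4}$, up to a logarithmic factor. Both exponents are optimal, the second among all adaptive methods. For a Gaussian sketch no rank condition is needed. Thus PCA from $k$ Gaussian samples is never better in expectation than $O(\sqrt k)$ steps of subspace iteration.

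## 1 Introduction

Low-Rank Adaptation (LoRA) [1] fine-tunes a large model by adding a product $BA^\top$ of two thin matrices to a frozen weight. The result depends on the initial directions of the factors, especially in Asymmetric LoRA [2], where one factor is never updated.

Chen et al. [3] study this dependence in matrix factorization. They show that the leading singular vectors of the target are an ideal initialization, and they propose HRP to estimate them. HRP trains briefly at a rank $k\ge r$ and keeps the top $r$ singular vectors of the result. Their Theorem 6 bounds the expected loss from above, and they use it to argue for a large $k$.

An upper bound does not say whether a large $k$ is needed. The same effort could go into more steps at rank $r$, and either choice might win on some targets. We ask how many steps guarantee that the higher rank wins on none. Our contributions are the following.

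1. We prove an explicit lower bound on the expected loss of HRP for each target (Theorem 1).
2. We show that $O(\sqrt k)$ alternating steps at rank $r$ match or beat HRP, target by target (Theorem 2). If the iterates are stored, $\tilde O(k^{1/4})$ steps suffice (Theorem 3).
3. We construct targets showing that neither exponent can be lowered (Theorem 4).

## 2 Related Work

**LoRA initialization.** PiSSA [4] and LoRA-GA [5] use singular vectors of the pre-trained weight and of its full gradient, respectively. Nyström initialization [6] uses one rank-$r$ sketch. The link between alternating LoRA updates and subspace iteration appears in [7]. The algorithms we use are classical [8, 9]. Our contribution is the comparison.

**Randomized low-rank approximation.** Relative error $\varepsilon$ is achieved by a sketch with $O(r/\varepsilon^2)$ rows [10], by $\tilde O(1/\varepsilon)$ subspace iterations, or by $\tilde O(\varepsilon^{-1/2})$ block Krylov iterations [9]. In Frobenius norm, $\tilde O(r\varepsilon^{-1/3})$ matrix-vector products suffice [11]. Sharp worst-case errors for the randomized SVD are given in [12]. These results do not order two methods on a given matrix. For fixed $r$, matching [10] with [11] would suggest that rank $k$ is worth $k^{1/6}$ steps. Theorem 4 shows that this fails target by target.

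**Principal subspaces and random projections.** The closest lower bounds are Wahl's [13], which bound the excess risk of Gaussian PCA for each spectrum. Lemma 1 is his equivariant Cramér–Rao argument, which we extend to orthonormal sketches. His risk bounds lose constant factors, so they cannot decide our comparison on clustered spectra, where the two excess losses nearly coincide.

For the expected projection onto the span of anisotropic Gaussian vectors, [14] gives an approximation when the stable rank is large, and [15] treats rank one. Our new tools are a one-sided estimate valid for every spectrum and rank (Lemma 2), and a passage from Cramér–Rao constraints to exact majorization (Lemma 3).

## 3 Theory: What a Higher Rank Can Buy

### 3.1 Framework

As in [3], the loss is $\frac12\|BA^\top-M\|_F^2$, with target $M\in\mathbb R^{b\times a}$ and adapters $A\in\mathbb R^{a\times r}$, $B\in\mathbb R^{b\times r}$. If $A$ is frozen and $P$ projects onto its column space, then gradient flow on $B$ converges to the loss
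$$\mathcal L(P)=\tfrac12\|M(I-P)\|_F^2 .$$
A *rank-$r$ gradient evaluation* returns both gradients at a chosen pair $(A,B)$. Equivalently, it returns $MA$ and $M^\top B$.

Let $M$ have rank $n>r$, since otherwise all the methods below are exact. Write its thin SVD as $US^{1/2}V^\top$, where $S=\operatorname{diag}(s_1\ge\dots\ge s_n>0)$. Use $V$ to identify the row space with $\mathbb R^n$.

The *profile* of a random rank-$r$ projector $P$ on $\mathbb R^n$ is the vector $p_i=\mathbb EP_{ii}$. It satisfies
$$\sum_ip_i=r,\qquad \mathbb E\mathcal L(P)=\tfrac12\sum_is_i(1-p_i).$$
Write $\pi\succeq p$ if $\sum_{i\le m}\pi_i\ge\sum_{i\le m}p_i$ for every $m$. By summation by parts, $\pi$ then has expected loss at most that of $p$. The case $m=r$ gives the same ordering for the expected squared Frobenius distance to the ideal projector.

HRP freezes a uniformly random $\hat B\in\mathbb R^{b\times k}$ with orthonormal columns and trains $\hat A$ from zero. At all times $\hat A$ is a multiple of $M^\top\hat B$. So HRP outputs the projector $P^{\rm hrp}$ onto the top $r$ eigenvectors of $ZZ^\top$, where
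$$Z=S^{1/2}Y,\qquad Y=U^\top\hat B .$$
In the *Gaussian version*, $Y$ has independent standard normal entries. This is PCA from $k$ samples of $N(0,M^\top M)$. From now on $p$ denotes the profile of $P^{\rm hrp}$.

For the orthonormal version, call $M$ *admissible* if $n\le b-2k-5$. This covers every target on a layer with $b\ge a+2k+5$. For the Gaussian version, every target is admissible. All four theorems hold for both versions. The letters $c$ and $C$, with or without subscripts, denote positive universal constants.

### 3.2 Preheating has limited resolution

**Theorem 1.** *Let $M$ be admissible and $\kappa=17\sqrt k$. Put $\pi_i=s_i^\kappa/(s_i^\kappa+\mu)$, with $\mu>0$ chosen so that $\sum_i\pi_i=r$. Then $\pi\succeq p$, and hence*
$$\mathbb E\mathcal L(P^{\rm hrp})\ \ge\ \frac12\sum_{i=1}^n\frac{\mu s_i}{s_i^\kappa+\mu}.$$

Appendix A.2 gives the proof. The ideal initialization cuts the spectrum sharply after $s_r$. Theorem 1 says that HRP is at best a soft cutoff of relative width about $1/\sqrt k$.

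## 4 Method: Preheating at the Final Rank

With $B$ frozen, one gradient step from $A=0$ gives a multiple of $M^\top B$. With $A$ frozen, one step from $B=0$ gives a multiple of $MA$. Alternating these steps is subspace iteration.

> **Algorithm 1 (alternating preheating, $q$ steps).**
> 1. Draw a standard Gaussian rank-$r$ adapter: $B$ if $q$ is odd, and $A$ if $q$ is even.
> 2. Repeat $q$ times: freeze the newest adapter, set the other to zero, take one gradient step on it, and orthonormalize it.
> 3. Return the projector $P^{\rm alt}_q$ onto the columns of the final $A$.

**Theorem 2.** *Let $k\ge r$ and $q\ge C\sqrt k$. For every admissible target, the profile $\pi$ of $P_q^{\rm alt}$ satisfies $\pi\succeq p$. In particular,*
$$\mathbb E\mathcal L(P^{\rm alt}_q)\le\mathbb E\mathcal L(P^{\rm hrp}).$$

The proof is in Appendix A.3. Every expected-loss guarantee for HRP on admissible targets therefore also holds for a method that uses only rank-$r$ adapters.

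Fewer steps suffice if the iterates are kept. Run Algorithm 1 for $2N+1$ steps from $B_0$, and take one more step to obtain $MA$ for the last $A$. Then $M$ is known on
$$\mathcal K_N=\operatorname{span}\{(M^\top M)^lM^\top B_0:0\le l\le N\}.$$
Let $P_N^{\rm kry}$ minimize $\mathcal L$ over projectors onto $r$-dimensional subspaces of $\mathcal K_N$. This is block Krylov iteration [9].

**Theorem 3.** *Let $k\ge r$ and $N\ge Ck^{1/4}\sqrt{\log(kn)}$. For every admissible target of rank $n$,*
$$\mathbb E\mathcal L(P^{\rm kry}_N)\le\mathbb E\mathcal L(P^{\rm hrp}).$$

The proof is in Appendix A.4. This method uses $O(rN)$ matrix-vector products and stored vectors, where HRP uses $k$.

## 5 Hard Targets

**Theorem 4.**

*(a) If $k\ge r^4$ and $1\le q\le c\sqrt k$, then HRP has strictly smaller expected loss than $P_q^{\rm alt}$ on some admissible target.*

*(b) Let $r=1$ and $k\ge C$. There are $a,b=O(k)$ with the following property. For every randomized adaptive method making at most $c(k/\log k)^{1/4}$ rank-one gradient evaluations, HRP has strictly smaller expected loss on some admissible $b\times a$ target.*

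Appendix A.5 contains the constructions. Part (b) uses the Wishart instances of [16].

Theorem 2 also needs some rank condition in the orthonormal version. Take $a=b=n$, $r<k<b$ and $S=\operatorname{diag}(1,\dots,1,\frac12)$. The columns of $\hat B$ span a space that meets the top left singular space in dimension at least $k-1\ge r$. So $ZZ^\top$ has eigenvalue $1$ with multiplicity at least $r$. Since $ZZ^\top\preceq S$, the corresponding eigenvectors lie in the top eigenspace of $S$, and HRP is exactly optimal. Algorithm 1 has $\pi_n>0$ for every $q$, so it is not.

## 6 Conclusion

For fixed $r$, replacing a preheating rank $k$ on all admissible targets takes $\Theta(\sqrt k)$ alternating steps. For general rank-one methods the exponent is $1/4$, and our two bounds differ by a factor $(\log k)^{3/4}$ when $n$ is polynomial in $k$.

These results concern exact gradients and a frozen main adapter, as does the guarantee in [3]. The constants in Theorems 2 and 3 are not optimized and are too large to prescribe hyperparameters.

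## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] J. Zhu et al. Asymmetry in low-rank adapters of foundation models. ICML, 2024.

[3] Y. Chen et al. HRP: High-rank preheating for superior LoRA initialization. arXiv:2502.07739.

[4] F. Meng, Z. Wang, M. Zhang. PiSSA: Principal singular values and singular vectors adaptation of large language models. NeurIPS, 2024.

[5] S. Wang, L. Yu, J. Li. LoRA-GA: Low-rank adaptation with gradient approximation. NeurIPS, 2024.

[6] B. Li, L. Zhang, A. Mokhtari, N. He. On the crucial role of initialization for matrix factorization. ICLR, 2025.

[7] A. J. Almansoori et al. Beyond SGD, without SVD: Proximal subspace iteration LoRA with Kronecker-structured preconditioning. arXiv:2602.16456.

[8] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[9] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.

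[10] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. STOC, 2015.

[11] A. Bakshi, K. Clarkson, D. Woodruff. Low-rank approximation with $1/\epsilon^{1/3}$ matrix-vector products. STOC, 2022.

[12] E. Epperly, R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[13] M. Wahl. Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

[14] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections. NeurIPS, 2020.

[15] A. Dürre, D. Tyler, D. Vogel. On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. Statist. Probab. Lett., 2016.

[16] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020. arXiv:1911.02212.

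[17] M. Eaton. *Group Invariance Applications in Statistics*, Chapter 7. IMS, 1989.

[18] D. von Rosen. Moments for the inverted Wishart distribution. Scand. J. Statist., 1988.

[19] M. Reiß, M. Wahl. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist., 2020.

## A Proofs of Theorems

### A.1 Notation and Lemmas

Write $E_{ij}$ for the matrix units, and let $\operatorname{logit}x=\log\frac{x}{1-x}$. For positive weights $w\in\mathbb R^n$, let $P(w)$ project onto the columns of $\operatorname{diag}(w)^{1/2}G$, where $G\in\mathbb R^{n\times r}$ is standard Gaussian. Let $\pi(w)$ be its profile. We use two elementary facts.

First, $I-P(w)$ has the law of the same construction with rank $n-r$ and weights $1/w_i$. We call this *duality*.

Second, if a matrix of full column rank moves by $\dot X=\Omega X$, then its column projector moves by
$$\dot P=(I-P)\Omega P+P\Omega^\top(I-P).\tag{1}$$
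Taking $\Omega=E_{ii}/2$ gives
$$\frac{\partial\pi_i}{\partial\log w_i}=\mathbb EP_{ii}(1-P_{ii}),\qquad \frac{\partial\pi_j}{\partial\log w_i}=-\mathbb EP_{ij}^2\le0\quad(j\ne i).\tag{2}$$

**Lemma 1.** *Let $M$ be admissible, and put $\gamma_{ij}=\mathbb E(P^{\rm hrp}_{ij})^2$ for $i\ne j$. Then*
$$(p_i-p_j)^2\le2k\,\frac{(s_i-s_j)^2}{s_is_j}\,\gamma_{ij},\qquad\sum_{j\ne i}\gamma_{ij}\le p_i(1-p_i).$$

*Proof.* Write $P=P^{\rm hrp}$. The second claim follows from $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$ and Jensen's inequality.

Let $R_\theta=\exp(\theta(E_{ij}-E_{ji}))$. In both versions $Z$ has a density, so $P$ is almost surely unique. Replacing $Z$ by $R_\theta Z$ replaces $P$ by $R_\theta PR_\theta^\top$. Differentiating the expected $(i,j)$ entry at $\theta=0$ gives
$$p_j-p_i=\mathbb E[P_{ij}\psi],$$
where $\psi$ is the score of the density of $R_\theta Z$. By Cauchy–Schwarz, it suffices to show that $\mathbb E\psi^2\le2k\rho^2$, where $\rho=(s_j-s_i)/\sqrt{s_is_j}$.

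In the Gaussian version, $\psi=\rho\,(YY^\top)_{ij}$, so $\mathbb E\psi^2=k\rho^2$.

In the orthonormal version, put $h=b-n-k\ge k+5$. The matrix $Y$ is an $n\times k$ block of a Haar orthogonal $b\times b$ matrix. Its density is proportional to $\det(I-YY^\top)^{(h-1)/2}$ on $\|Y\|<1$ [17]. So $R_\theta Z$ has density proportional to $\det(R_\theta SR_\theta^\top-zz^\top)^{(h-1)/2}$ where this matrix is positive definite, and zero elsewhere. This function is $C^1$ with bounded support, which justifies the differentiation. We obtain
$$\psi=(h-1)\rho F_{ij},\qquad F=(I-YY^\top)^{-1}-I.$$

Realize $Y$ as $(W_1+W_2)^{-1/2}G_1$. Here $W_l=G_lG_l^\top$, and $G_1,G_2$ are independent standard Gaussian matrices with $n$ rows and with $k$ and $b-k$ columns. The matrices $F$ and $W_2^{-1/2}W_1W_2^{-1/2}$ have the same spectrum and orthogonally invariant laws, so they have the same law. Therefore
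$$\mathbb EF_{ij}^2=k(k+1)\,\mathbb E(W_2^{-1})_{ij}^2+k\,\mathbb E(W_2^{-1})_{ii}(W_2^{-1})_{jj}.$$
The two expectations on the right are $\frac1{h(h-1)(h-3)}$ and $\frac{h-2}{h(h-1)(h-3)}$ [18]. Hence
$$\mathbb E\psi^2=k\rho^2\,\frac{h-1}{h}\cdot\frac{k+h-1}{h-3}\le2k\rho^2.\qquad\square$$

**Lemma 2.** *There is a universal $c_0\in(0,1]$ such that, whenever $w_i\ge w_j$,*
$$\operatorname{logit}\pi_i(w)-\operatorname{logit}\pi_j(w)\ge c_0\log(w_i/w_j).$$

*Proof.* Put $P=P(w)$ and $y=P_{ii}$, which lies in $(0,1)$ almost surely. We prove, for all weights, that
$$\mathbb Ey(1-y)\ge c_0\,\mathbb Ey\;\mathbb E(1-y).\tag{3}$$
The lemma then follows by integrating (2) from $w_i=w_j$, where $\pi_i=\pi_j$.

*Step 1: an integration by parts.* For $j\ne i$ define
$$D_j=w_i(1-y)+w_jy,\quad t_j=\frac{w_jy}{D_j},\quad\omega_j=\frac{P_{ij}^2}{y(1-y)},\quad\ell_j=P_{jj}+y\omega_j .$$
Then $\sum_j\omega_j=1$ and $\sum_j\ell_j=r$. Also $\ell_j\ge\omega_j$, because $P_{ij}^2\le yP_{jj}$.

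Rotating rows $i$ and $j$ of $G$ preserves the law of $P$. Up to a constant change of speed, this is the flow (1) with $\Omega=w_iE_{ij}-w_jE_{ji}$. Along it,
$$\dot y=2D_jP_{ij},\qquad\dot P_{ij}=D_jP_{jj}-w_jy+(w_j-w_i)P_{ij}^2 .$$
For $f\in C^1[0,1]$, it follows that
$$\frac{d}{d\theta}\frac{f(y)P_{ij}}{D_j}=2f'(y)P_{ij}^2+f(y)\Big(P_{jj}-t_j-\frac{w_j-w_i}{D_j}P_{ij}^2\Big).$$
This derivative is bounded and has mean zero. Since $(w_j-w_i)/D_j=(t_j-y)/(y(1-y))$, we get
$$\mathbb E\big[f(y)(t_j+\omega_jt_j-\ell_j)\big]=2\,\mathbb E\big[f'(y)y(1-y)\omega_j\big].\tag{4}$$

Let $J$ consist of $r$ indices $j\ne i$ with the largest weights. Put
$$T(y)=\sum_{j\ne i}t_j,\qquad H(y)=\sum_{j\in J}(1-t_j).$$
The function $T$ increases and $H$ decreases. Moreover,
$$\sum_{J}(t_j+\omega_jt_j-\ell_j)=r-H-\sum_J(\ell_j-\omega_j)-\sum_J\omega_j(1-t_j)\ge1-2H,$$
because the last two sums are at most $r-1$ and $H$. Sum (4) once over all $j\ne i$ and once over $J$. For $f,f'\ge0$, this gives
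$$\max\big\{\mathbb E[f(y)(T-r)],\ \mathbb E[f(y)(1-2H)]\big\}\le2\,\mathbb E[f'(y)y(1-y)].\tag{5}$$

*Step 2: one of the two factors becomes positive.* Duality preserves (3). It replaces $r$ by $n-r$ and $T(\frac12)$ by $n-1-T(\frac12)$. So we may assume that $T(\frac12)\ge r-\frac12$. Define $y_0$ by $\operatorname{logit}y_0=8$. We claim that
$$T(y_0)\ge r+\tfrac12\quad\text{or}\quad H(y_0)\le\tfrac14 .$$

Suppose $H(y_0)>\frac14$, and let $y\in[\frac12,y_0]$. The derivative of $T$ with respect to $\operatorname{logit}y$ is $\sum_jt_j(1-t_j)$. If $t_j\ge\frac12$ throughout $J$, it is at least $H/2>\frac18$. Otherwise at most $r-1$ of the $t_j$ reach $\frac12$. The others then sum to at least $\frac12$, so the derivative is at least $\frac14$. Integrating gives $T(y_0)\ge T(\frac12)+1$, which proves the claim.

Take $f(y)=(y-y_0)_+^2$ in (5). The claim and monotonicity give $\mathbb Ef(y)\le8\,\mathbb Ey(1-y)$. Since $y_0$ is universal, $y\le C(f(y)+y(1-y))$ on $[0,1]$. Hence $\mathbb Ey\le9C\,\mathbb Ey(1-y)$, which implies (3). $\square$

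**Lemma 3.** *Let $1>\pi_1\ge\dots\ge\pi_n>0$, and let $p\in[0,1]^n$ be any vector with $\sum p_i=\sum\pi_i=r$, an integer. Put $u_i=\operatorname{logit}\pi_i$. Suppose that symmetric numbers $\gamma_{ij}\ge0$ satisfy*
$$(p_i-p_j)^2\le\tfrac14\sinh^2\!\Big(\frac{u_i-u_j}6\Big)\gamma_{ij},\qquad\sum_{j\ne i}\gamma_{ij}\le p_i(1-p_i).$$
*Then $\pi\succeq p$.*

*Proof.* If some $p_i$ were $0$ or $1$, every $p_j$ would equal it, contradicting $0<r<n$. So we may define
$$x_l=\operatorname{logit}p_l,\qquad v_l=p_l(1-p_l),\qquad z_l=u_l-x_l.$$
If $u_i=u_l$, then $x_i=x_l$. Otherwise, the identity $(p_i-p_l)^2=4v_iv_l\sinh^2\frac{x_i-x_l}2$ gives
$$\gamma_{il}\ge16\,v_iv_l\,\frac{\sinh^2((x_i-x_l)/2)}{\sinh^2((u_i-u_l)/6)}.\tag{6}$$
The logarithm of the logistic density is 1-Lipschitz, so
$$v_l(1-e^{-|z_l|})\le|\pi_l-p_l|\le v_l(e^{|z_l|}-1).\tag{7}$$

Suppose that $\sum_{l\le m}(p_l-\pi_l)=\sum_{l>m}(\pi_l-p_l)>0$ for some $m$. Then the sets
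$$I=\{l\le m:z_l<0\},\qquad J=\{l>m:z_l>0\}$$
are nonempty. Adding the two sums shows that
$$\|p-\pi\|_1<2\sum_{l\in I\cup J}|p_l-\pi_l|.$$
Choose $i\in I$ and $j\in J$ maximizing $|z_l|$ on these sets, and put $\eta=z_j-z_i>0$.

*Step 1: $p$ is close to $\pi$.* Let $l\in J$ and $d=u_i-u_l\ge0$. Then $x_i-x_l>d+z_l$, which forces $d>0$. We have
$$\sinh\tfrac{d+z_l}2\ge e^{z_l/2}\sinh\tfrac d2\ge3e^{z_l/2}\sinh\tfrac d6 .$$
So (6) gives $\gamma_{il}\ge144\,v_iv_le^{z_l}$. By (7),
$$\sum_{l\in J}|\pi_l-p_l|\le(1-e^{-\eta})\sum_{l\in J}\frac{\gamma_{il}}{144\,v_i}\le\frac{1-e^{-\eta}}{144}.$$
Pairing each $l\in I$ with $j$ gives the same bound for $I$. Thus
$$\|p-\pi\|_1<(1-e^{-\eta})/36.\tag{8}$$

*Step 2: $p$ is nearly integral.* Call a pair $l,l'$ *steep* if $|x_l-x_{l'}|>|u_l-u_{l'}|/3$. For such a pair, (6) gives $\gamma_{ll'}\ge16v_lv_{l'}$. So the indices steep with $i$ have $\sum v_l\le\frac1{16}$, and the same holds for $j$.

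Let $l$ be steep with neither. Then $z_l-z_i$ equals $u_l-u_i$ times a factor in $[\frac23,\frac43]$, and likewise with $j$ in place of $i$. There are three cases.

- If $u_j\le u_l\le u_i$, then $0<z_j\le z_l\le z_i<0$, which is impossible.
- If $u_l>u_i$, then $z_l-z_i\le\frac43(u_l-u_j)\le2(z_l-z_j)$. Hence $z_l\ge2z_j-z_i\ge\eta$.
- If $u_l<u_j$, then symmetrically $z_l\le-\eta$.

By (7) and (8), these indices have $\sum v_l<\frac1{36}$. Altogether $\sum_lv_l<\frac16$.

*Step 3: the contradiction.* Let $\chi\in\{0,1\}^n$ be a nearest rounding of $p$. Then $\|p-\chi\|_1\le2\sum v_l<\frac13$, and (8) gives $\|\pi-\chi\|_1<\frac12$. So $\chi$ has exactly $r$ ones. Since $\pi$ is nonincreasing, they occupy the first $r$ positions.

For $l\le r<l'$ we thus have $p_l-p_{l'}\ge\frac23$, and the hypothesis gives $\gamma_{ll'}\ge e^{-(u_l-u_{l'})/2}$. Since $\pi_{l'}\le\sum_{l\le r}(1-\pi_l)$,
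$$\pi_{l'}^2\le\sum_{l\le r}\pi_{l'}(1-\pi_l)\le\sum_{l\le r}e^{-(u_l-u_{l'})}\le\Big(\sum_{l\le r}\gamma_{ll'}\Big)^2\le p_{l'}^2 .$$
So $z_{l'}\le0$ for $l'>r$. The same calculation, summed over $l'>r$, gives $1-\pi_l\le1-p_l$, so $z_l\ge0$ for $l\le r$. As $z_i<0<z_j$, we get $j\le r<i$. This contradicts $i\le m<j$. $\square$

The last lemma is a simple weighted perturbation bound in the spirit of [19].

**Lemma 4.** *Let $v$ be a top unit eigenvector of $ZZ^\top$ and $D=s_1I-S$, or a bottom unit eigenvector and $D=S-s_nI$. For every $\lambda>0$,*
$$\Pr(v^\top Dv>\lambda)\le\frac{18s_1^2}{k}\big(\operatorname{tr}(D+\lambda I)^{-1}\big)^2 .$$

*Proof.* Put $\Xi=\frac bkZZ^\top-S$ in the orthonormal version and $\Xi=\frac1kZZ^\top-S$ in the Gaussian version. A uniform rank-$k$ projector on $\mathbb R^b$ has mean $\frac kbI$. Its entries have variance $\frac{2k(b-k)}{b^2(b+2)}$ on the diagonal and $\frac{k(b-k)}{b(b-1)(b+2)}$ off it. So $\mathbb E\Xi_{ij}^2\le2s_1^2/k$ in the orthonormal version, and the same bound is immediate in the Gaussian one.

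Let $\nu=\|(D+\lambda I)^{-1/2}\Xi(D+\lambda I)^{-1/2}\|_F$. Compare the Rayleigh quotient of $v$ with that of the coordinate vector of index $l=1$ in the top case, or $l=n$ in the bottom case. This gives
$$v^\top Dv\le|v^\top\Xi v|+|\Xi_{ll}|\le\nu\,(v^\top Dv+2\lambda).$$
Thus $v^\top Dv>\lambda$ forces $\nu\ge\frac13$. Markov's inequality for $\nu^2$ finishes the proof. $\square$

### A.2 Proof of Theorem 1

We prove a more general statement. Let $\pi\in(0,1)^n$ have sum $r$, and let $u_i=\operatorname{logit}\pi_i$. Then
$$u_i-u_j\ge\kappa\log(s_i/s_j)\ \text{ for all }i<j\quad\Longrightarrow\quad\pi\succeq p.\tag{9}$$
Indeed, with $\delta=\log(s_i/s_j)$, convexity of $\sinh$ gives
$$\tfrac14\sinh^2\frac{u_i-u_j}6\ge\frac{\kappa^2}{36}\sinh^2\frac\delta2\ge8k\sinh^2\frac\delta2=2k\frac{(s_i-s_j)^2}{s_is_j}.$$
So Lemma 1 supplies the hypotheses of Lemma 3. The vector in Theorem 1 satisfies the condition in (9) with equality. $\square$

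### A.3 Proof of Theorem 2

Put $\beta=\kappa/c_0$. By Lemma 2 and (9),
$$w_i/w_j\ge(s_i/s_j)^\beta\ \text{ for all }i<j\quad\Longrightarrow\quad\pi(w)\succeq p.\tag{10}$$
Algorithm 1 returns the span of $S^{q/2}G$, which corresponds to $w_i=s_i^q$. So any $q\ge\beta$ suffices. $\square$

### A.4 Proof of Theorem 3

We use a Chebyshev filter that satisfies (10) on a short interval. We then show that its error outside the interval is at most the slack in (10).

Scale $M$ so that $s_rs_{r+1}=1$, and set
$$L=2\log(128kn^4\beta),\qquad\Delta=L/\beta,\qquad\eta=e^{-L/2}\le\frac{\Delta}{128kn^4}.$$
Note that $\sqrt{\beta L}=O(k^{1/4}\sqrt{\log(kn)})$. If $\Delta>\frac12$, then $\beta\le\sqrt{2\beta L}$. In that case Theorem 2 suffices, because $\mathcal K_N$ contains the range of $P^{\rm alt}_{2N+1}$. So assume $\Delta\le\frac12$.

*The filter.* Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil6\sqrt{\beta L}\rceil$, and put $\phi(s)=T_m(e^\Delta s)/T_m(e^\Delta)$. For $s\in[e^{-\Delta},e^\Delta]$, write $e^\Delta s=\cosh\tau$. Then $0\le\tau\le3\sqrt\Delta$, and
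$$\frac{d\log\phi}{d\log s}=\frac{m\tanh m\tau}{\tanh\tau}\ge\tfrac12\min\{m^2,m/\tau\}\ge\beta .$$
Let $\bar\phi$ agree with $\phi$ on this interval and continue outside it with logarithmic slope $\beta$. Define
$$w_l=s_l^7\phi(s_l)^2,\qquad\bar w_l=s_l^7\bar\phi(s_l)^2,\qquad\pi=\pi(w),\qquad\bar\pi=\pi(\bar w).$$
Zero weights can occur only for $l>r$, and are handled by continuity.

By (10), $\bar\pi\succeq p$. The space $\mathcal K_{m+3}$ contains the span of $S^{7/2}\phi(S)G$, whose profile is $\pi$. It therefore suffices to prove
$$\sum_ls_l(\bar\pi_l-\pi_l)\le\sum_ls_l(\bar\pi_l-p_l).\tag{11}$$

Put $\zeta_l=\min\{s_l,1/s_l\}$, and call $l$ *far* if $\zeta_l<e^{-\Delta}$. If no index is far, then $w=\bar w$ and we are done. Otherwise let $\zeta$ be the largest $\zeta_l$ over far indices.

*The left side of (11).* Let $w'$ be any vector with $w'_l\in\{w_l,\bar w_l\}$. Use the slope bound, the bound $|T_m|\le1$ on $[0,1]$, and the monotonicity of $T_m$ on $[1,\infty)$. They give $w'_l\ge1$ for $l\le r$ and $w'_l\le1$ for $l>r$. They also give
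$$\sqrt{w'_l}\le\eta s_l^3\ \text{ if }s_l\le e^{-\Delta/2},\qquad\sqrt{w'_l}\ge s_l^3/\eta\ \text{ if }s_l\ge e^{\Delta/2}.$$

Let $G_r$ be the first $r$ rows of $G$, and let $g_l^\top$ be row $l>r$. The Sherman–Morrison formula gives
$$P(w')_{ll}\le\frac{w'_l\|\xi\|^2}{1+w'_l\|\xi\|^2}\le\sum_{j=1}^r\frac{w'_l\xi_j^2}{1+w'_l\xi_j^2},\qquad\xi=G_r^{-\top}g_l .$$
The vector $(\xi,-1)$ spans a uniformly random line in $\mathbb R^{r+1}$, so each $\xi_j$ is standard Cauchy. Each summand therefore has mean $\sqrt{w'_l}/(1+\sqrt{w'_l})$. Together with duality, this proves
$$|\pi_l(w')-\mathbf 1_{l\le r}|\le n\eta\zeta_l^3\qquad\text{whenever }\zeta_l\le e^{-\Delta/2}.\tag{12}$$

Change the far weights from $w$ to $\bar w$ one at a time. By (12), each change moves its own profile coordinate by at most $n\eta\zeta^3$. By (2), all other coordinates move in the opposite direction, by the same total. Hence the indices that are not far satisfy $\sum|\bar\pi_l-\pi_l|\le n^2\eta\zeta^3$, and they have $|s_l-1|\le1$. A far index has $|s_l-1|\le1/\zeta_l$ and $|\bar\pi_l-\pi_l|\le n\eta\zeta_l^3$. Both profiles sum to $r$, so
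$$\sum_ls_l(\bar\pi_l-\pi_l)=\sum_l(s_l-1)(\bar\pi_l-\pi_l)\le2n^2\eta\zeta^2\le\frac{\Delta\zeta^2}{64kn^2}.$$

*The right side of (11).* It equals $\int_0^\infty\Phi(\theta)\,d\theta$, where
$$\Phi(\theta)=\sum_{s_l>\theta}(\bar\pi_l-p_l)\ge0.$$
Suppose first that $\zeta$ is attained at an eigenvalue below $1$. Fix $\theta\in(e^{-\Delta},e^{-\Delta/2})$, and let $j$ be the first index with $s_j\le\theta$. Then $j>r$ and $s_j\ge\zeta$. We claim that
$$\sum_{l\ge j}p_l\ge\frac{s_j^2}{8kn^2}.$$

Since $\sum_{l\ge r}p_l\ge1$, some $l\ge r$ has $p_l\ge1/n$. The claim is immediate if $l\ge j$ or $p_j\ge1/(2n)$. Otherwise $p_l-p_j\ge1/(2n)$ and $1\le s_l/s_j\le s_r/s_j\le s_j^{-2}$. Lemma 1 then gives $p_j\ge\gamma_{lj}\ge s_j^2/(8kn^2)$, as claimed. By (12),
$$\Phi(\theta)=\sum_{l\ge j}(p_l-\bar\pi_l)\ge\frac{s_j^2}{8kn^2}-n^2\eta s_j^3\ge\frac{\zeta^2}{16kn^2}.$$

If $\zeta$ is attained above $1$, the same bound holds for $\theta\in(e^{\Delta/2},e^\Delta)$. To see this, reverse the indices and replace $(s,p,\bar\pi,r)$ by $(1/s,1-p,1-\bar\pi,n-r)$. This preserves (12) and the inequalities of Lemma 1.

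Both intervals have length at least $\Delta/4$. So the right side of (11) is at least $\Delta\zeta^2/(64kn^2)$, and (11) follows. $\square$

### A.5 Proof of Theorem 4

**(a)** Take $n=r+1$, $b=n+2k+5$ and
$$S=\operatorname{diag}(2,\dots,2,\ 1+1/q,\ 1).$$
A rank-$r$ projector has the form $P=I-vv^\top$. Its loss exceeds the optimum by $\frac12v^\top Dv$, where $D=S-I$.

For Algorithm 1, $w_r/w_n=(1+1/q)^q\le e$. If $w_n$ were raised to $w_r$, then symmetry and $\sum_l(1-\pi_l)=1$ would give $\pi_n\ge\frac12$. By (2), $\partial\log\pi_n/\partial\log w_n\le1$. So the actual weights give $\pi_n\ge1/(2e)$. Since $v^\top Dv\ge P_{nn}/q$, we get $\mathbb Ev^\top Dv\ge1/(2eq)$.

For HRP, $v^\top Dv\le1$ and $\operatorname{tr}(D+\lambda I)^{-1}\le2/\lambda+r$. Lemma 4 and $r^2\le\sqrt k$ give
$$\mathbb Ev^\top Dv\le\frac1{\sqrt k}+\frac{72}k\int_{1/\sqrt k}^1\Big(\frac2\lambda+r\Big)^2d\lambda\le\frac C{\sqrt k}.$$
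This is smaller than $1/(2eq)$ when $q\le c\sqrt k$.

**(b)** Let $W=XX^\top$, where $X$ is $d\times d$ with independent $N(0,1/d)$ entries. We use [16, Theorem 3.1]: there are $c_1,C_1>0$ such that, for all large $d$,

- any estimate of $\lambda_{\min}(W)$ from at most $d/2$ adaptive, possibly randomized, products with $W$ errs by at least $1/(4d^2)$ with probability at least $c_1$;
- the event $\mathcal E=\{\lambda_{\min}(W)\le C_1d^{-2},\ \|W\|<5\}$ has probability at least $1-c_1/2$.

Let $M$ be $I-W/5$ with $2k+5$ zero rows appended. On $\mathcal E$, this target is admissible and has $s_1\le1$. The excess loss of a unit vector $v$ is $\frac12v^\top Dv$, where $D=s_1I-M^\top M$. For large $d$, factoring the difference of squares shows that on $\mathcal E$,
$$D\succeq\tfrac1{10}\big(W-\lambda_{\min}(W)I\big).\tag{13}$$

Consider a method that makes $q$ gradient evaluations and outputs $v$. It can be simulated, and $v^\top Wv$ computed, with $2q+1$ products with $W$. If $2q+1\le d/2$, then with probability at least $c_1/2$ both $\mathcal E$ holds and $v^\top Wv-\lambda_{\min}(W)\ge1/(4d^2)$. By (13),
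$$\mathbb E[\mathbf 1_{\mathcal E}\,v^\top Dv]\ge3\varepsilon/d^2,\qquad\varepsilon=c_1/240.\tag{14}$$

To bound the same quantity for HRP, put $R=(W+\lambda I)^{-1}$. Gaussian integration by parts in $\operatorname{tr}RW=\sum_{i,j}X_{ij}(RX)_{ij}$ gives
$$d\,\mathbb E\operatorname{tr}RW=\lambda\,\mathbb E(\operatorname{tr}R)^2-\mathbb E\operatorname{tr}R^2W .$$
Hence $\lambda\,\mathbb E(\operatorname{tr}R)^2\le d^2+\mathbb E\operatorname{tr}R$. Cauchy–Schwarz then yields
$$\mathbb E(\operatorname{tr}R)^2\le2/\lambda^2+2d^2/\lambda .$$

On $\mathcal E$, (13) gives $W+\lambda I\preceq C_2(D+\lambda I)$ for all $\lambda\ge\varepsilon/d^2$. Apply Lemma 4 conditionally on $W$ and integrate over $\lambda$. The output of HRP satisfies
$$\mathbb E[\mathbf 1_{\mathcal E}\,v^\top Dv]\le\frac\varepsilon{d^2}+\frac{18C_2^2}k\int_{\varepsilon/d^2}^1\Big(\frac2{\lambda^2}+\frac{2d^2}\lambda\Big)d\lambda\le\frac\varepsilon{d^2}+\frac{C_3d^2\log d}k .$$

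Take $d=\lfloor c_2(k/\log k)^{1/4}\rfloor$, with $c_2$ small enough that the right side is at most $2\varepsilon/d^2$. Choose $c$ in the theorem so that $2q+1\le d/2$. Comparison with (14) shows that HRP has strictly smaller expected loss for some $W\in\mathcal E$. $\square$
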